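# Which Properties Can Be Recolored on Infinite Families of Finite-State Labeled Transition Systems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infinite family of finite transition systems given by a hyperedge replacement grammar can be model checked by *recoloring*: one builds a grammar for the same family in which the states satisfying a property carry a new color. We determine the properties for which this is possible. We consider arbitrary state properties that depend only on the reachable part of a system and on finitely many colors and actions; grammars may carry further colors. Such a property can be recolored in every grammar if and only if, for every $k$, it is definable in counting monadic second-order logic on the systems of treewidth at most $k$. The necessity is a converse of Courcelle's filtering theorem, and it assumes nothing about the shape, size or computability of the new grammar. If the number of new nonterminals must be bounded in terms of the number and arity of the old ones, exactly the recognizable properties remain. Among bisimulation-invariant properties, these are exactly the properties of the modal $\mu$-calculus.

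## 1 Introduction

Configurable systems give rise to infinite families of finite labeled transition systems (LTSs), and many such families are described by hyperedge replacement grammars (HRGs). Pettinau and Matheja [17] lift the state-labeling algorithm for CTL\* to these families. Their basic operation is *recoloring*. It turns a grammar and a property into a grammar for the same family in which a new color marks the states with that property. The output is again a grammar, so the operation can be nested. They propose quantitative properties of Markov chains as a next target.

In this paper, we ask how far recoloring can be taken by any construction:

- Which properties can be recolored in every HRG?
- The construction of [17] keeps the rules and annotates the nonterminals. Can more properties be recolored by rebuilding the grammar?
- Is there a largest temporal logic with a recoloring bound of the kind proved in [17]?

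A sufficient condition is classical. By Courcelle's filtering theorem, the members of an HRG language that satisfy a sentence of counting monadic second-order logic (CMSO) again form an HRG language [3,4]. Necessity is less clear. For word grammars the naive converse is false: by Parikh's theorem, the nonregular language $\{a^nb^n \mid n\ge 0\}$ has a context-free intersection with every context-free language. Graph grammars have even more freedom, because they can grow several distant parts of a graph in lockstep.

To see the idea of our proof, suppose that a property compares the lengths of two paths. A grammar can color one comparison by growing both paths together. In a long chain of linked comparisons it would have to grow all paths together, which hyperedges of bounded arity cannot do. An unknown property offers no lengths to compare. We use a binary tree of graphs instead, in which every inner graph is a smallest one that tells its two children apart. Pumping down a derivation shrinks the root, but it can affect only boundedly many of the graphs. Hence some graph shrinks while its children stay intact. The colors survive the pumping, so the smaller graph still tells the children apart, a contradiction.

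*Contributions.* Throughout, a property depends only on the reachable part of an LTS and ignores all but finitely many colors. We prove the following.

- A property is recolorable iff it is CMSO-definable on every class of bounded treewidth. In that case annotating nonterminals suffices (Theorem 2).
- A property is recolorable with a number of nonterminals bounded in the number and arity of the given ones iff it is recognizable (Theorem 3). For bisimulation-invariant properties, this means definable in the $\mu$-calculus (Theorem 4). The last step adapts an argument of Colcombet, Doumane and Kuperberg [2]. The bound cannot be dropped (Proposition 1).
- A logic with atomic propositions, Boolean connectives and $\forall X$ has a filtering theorem iff it is contained in CMSO on every class of bounded treewidth (Corollary 1).
- Reaching a color with probability at least $\theta\in[0,1]$ is recolorable iff $\theta\in\{0,1\}$ (Corollary 3).

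*Outline.* Section 2 fixes notation and states the problem. Section 3 collects sufficient conditions, and Section 4 proves their necessity. Section 5 treats bounded recoloring. Section 6 draws consequences, and Section 7 discusses related work and concludes. Proofs omitted from these sections are in Appendix A.

## 2 Preliminaries and Formal Problem Statement

*Basic notation.* We write $[n]=\{1,\dots,n\}$. We fix a finite nonempty set of actions and an infinite supply of colors. Every graph and grammar is finite and uses finitely many colors. Graphs have *nodes*, while derivation trees and other auxiliary trees have *vertices*.

### 2.1 Hypergraphs and Grammars

We use the model of [17]. A *hypergraph* (HG) $H$ has

- a set $V_H$ of *concrete* nodes, each with a set $\gamma(v)$ of colors;
- uncolored *abstract* nodes $1,\dots,n$;
- a set of directed edges labeled by actions;
- labeled *hyperedges*, each with a sequence of attached nodes, possibly with repetitions.

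An HG is *terminal* if it has no hyperedges. An *LTS* is a terminal HG without abstract nodes. A *context of arity $r$* is an HG without abstract nodes that has exactly one hyperedge, of arity $r$. Replacing a hyperedge by $K$ identifies the $i$-th abstract node of $K$ with the $i$-th attached node. We write $J[K]$ for the result, and $R[\bar K]$ if every hyperedge $e$ of $R$ is replaced by some $K_e$.

An *HRG* $\mathcal G$ has nonterminals with arities, rules $(A,R)$, and start symbols of arity $0$. The set $\mathcal L_A(\mathcal G)$ consists of the terminal HGs derivable from $A$. The language $\mathcal L(\mathcal G)$ consists of the LTSs derivable from start symbols. The set $\mathcal C_A(\mathcal G)$ consists of the contexts with hyperedge label $A$ derivable from start symbols in zero or more steps.

The *width* of an HG is the treewidth of the undirected graph induced by its concrete nodes that are attached to no hyperedge. We use two standard facts [4].

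- **(W1)** The HGs in $\mathcal L_A(\mathcal G)$ and $\mathcal C_A(\mathcal G)$ have width at most the largest number of nodes in a rule of $\mathcal G$.
- **(W2)** Given $k$, $s$ and a finite set of colors, one can construct an HRG $\mathcal U$ over these colors and a nonterminal $U$ such that $\mathcal L_U(\mathcal U)$ contains all terminal HGs over these colors with $s$ abstract nodes and width at most $k$.

### 2.2 Logic and Recognizability

CMSO is monadic second-order logic with quantification over sets of nodes and edges, and with predicates for cardinalities modulo constants. It contains the modal $\mu$-calculus, which contains CTL\*.

A set $\Pi$ of LTSs over finitely many colors is *recognizable* if, for every $r$, the relation

$$J[K]\in\Pi\iff J[K']\in\Pi\quad\text{for all contexts } J \text{ of arity } r$$

has finitely many classes on terminal HGs $K,K'$ with $r$ abstract nodes.

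**Theorem 1 (Courcelle [3]; Bojańczyk and Pilipczuk [1]).** *Every CMSO-definable set of LTSs is recognizable, and every recognizable set of bounded treewidth is CMSO-definable. It is decidable whether all members of a given HRG language satisfy a given CMSO sentence.*

For the version with labeled directed graphs, see [12, Theorem 6.10].

### 2.3 Formal Problem Statement

**Definition 1.** A *state property* $P$ assigns a bit $P(H,v)$ to every LTS $H$ and node $v$. It comes with a finite set of *relevant* colors. The bit depends only on the isomorphism type of the part of $H$ reachable from $v$, pointed at $v$, after all other colors are erased.

Every state formula of CTL\*, PCTL or the $\mu$-calculus defines a state property. In general a state property need not be decidable.

Let $H^P$ be $H$ with a fresh color added to the nodes $v$ with $P(H,v)=1$. A *recoloring* of $\mathcal G$ is any HRG whose language is $\{H^P\mid H\in\mathcal L(\mathcal G)\}$. It is a *refinement* if its nonterminals are annotated nonterminals of $\mathcal G$ and its rules are rules of $\mathcal G$, up to these annotations and the fresh color.

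> **Recolorability problem.** Characterize the state properties $P$ that are
>
> a) *recolorable*: every HRG has a recoloring;
>
> b) *boundedly recolorable*: for some function $f$, every HRG with at most $n$ nonterminals, all of arity at most $n$, has a recoloring with at most $f(n)$ nonterminals.

The given HRG may use irrelevant colors, as it does whenever recolorings are nested. The bound in (b) is independent of the number and size of the rules. The construction of [17] has a bound of this kind, since its number of annotations depends only on the arity and the formula [17, Theorem 5].

## 3 Connection Matrices and Refined Grammars

Fix a state property $P$. Let $K,K'$ be terminal HGs with $s\ge1$ abstract nodes, and let $c=(c_1,\dots,c_s)$ be a tuple of sets of relevant colors. The LTS $K\oplus_cK'$ is obtained by identifying the abstract nodes of equal number and making node $i$ concrete with colors $c_i$.

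**Definition 2.** The *connection matrix* of $P$ for $c$ is the symmetric matrix

$$M_c(K,K')=P(K\oplus_cK',\,1).$$

Let $k\in\mathbb N\cup\{\infty\}$. The property $P$ has *finite index at width $k$* if every $M_c$, restricted in both arguments to HGs of width at most $k$, has finitely many distinct rows. It is *recognizable* if it has finite index at width $\infty$.

Finite index says that each side of a cut needs only finitely much information about the other side.

**Lemma 1.** *Let $P$ have finite index at width $k$, and let $r\in\mathbb N$. Let $J,J'$ range over contexts of arity $r$ and $K,K'$ over terminal HGs with $r$ abstract nodes, all of width at most $k$. The following equivalences have finitely many classes:*

$$K\approx K' \iff P(J[K],v)=P(J[K'],v)\ \text{ for all } J \text{ and } v\in V_J,$$

$$J\approx J' \iff P(J[K],v)=P(J'[K],v)\ \text{ for all } K \text{ and } v\in V_K.$$

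As in [17], we can then annotate each nonterminal with one class for what it generates and one for its context.

**Lemma 2.** *If $P$ has finite index at every finite width, then every HRG has a recoloring that is a refinement. If $P$ is recognizable, then it is boundedly recolorable.*

Theorem 1 connects these conditions with logic.

**Lemma 3.** *The property $P$ has finite index at every finite width iff, for every $k$, some CMSO formula $\varphi_k(x)$ defines $P$ on the LTSs of treewidth at most $k$. If one CMSO formula defines $P$ on all LTSs, then $P$ is recognizable.*

## 4 Recoloring Forces Finite Index

We know nothing about a recoloring except that it is an HRG. The following form of the pumping lemma is all that we use about it.

**Lemma 4 (Shrinking).** *Let $\mathcal G$ be an HRG with arities at most $r$, where $r\geq 1$, and let $m\ge1$. There is a number $n_0$ with the following property. Let the nodes of $H\in\mathcal L(\mathcal G)$ be partitioned into at most $m$ cells, and let $C_0$ be a cell with at least $n_0$ nodes. Then there are $D\subseteq V_H$ and $H'\in\mathcal L(\mathcal G)$, with node set $V_H\setminus D$ and unchanged colors, such that:*

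1. *$D$ meets $C_0$ and meets no singleton cell.*
2. *If $H'$ has an edge from a cell $C$ to a cell $C'$, then so does $H$.*
3. *If a cell is disjoint from $D$, then every edge of $H'$ inside it is an edge of $H$.*
4. *At most $r$ cells contain two nodes that are adjacent in $H$ and of which exactly one is in $D$.*

*Separator trees.* Let $T$ be a well-ordered set, and let $M\colon T\times T\to\{0,1\}$ be symmetric. If $t$ and $t'$ have different rows, let $\mathrm{sep}(t,t')$ be the least $u$ with $M(u,t)\ne M(u,t')$. A *separator tree of height $h$* is a complete binary tree of height $h$, labeled by $T$, in which each inner label is $\mathrm{sep}$ of the labels of the two children.

**Lemma 5.** *If $M$ has infinitely many distinct rows, then for every $h$ infinitely many elements of $T$ label the root of a separator tree of height $h$.*

*Proof.* Let $T_0$ consist of the least element with each row, and put

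$$T_{h+1}=\{\mathrm{sep}(t,t')\mid t,t'\in T_h,\ t\ne t'\}.$$

Whether $u$ separates $t$ from $t'$ depends only on the row of $u$. Hence $T_{h+1}\subseteq T_0$, and the definition makes sense at every step. Each element of $T_h$ is the root label of a separator tree of height $h$. The function $t\mapsto (M(u,t))_{u\in T_{h+1}}$ is injective on $T_h$. So if $T_h$ is infinite, then so is $T_{h+1}$. ∎

*The test family.* Fix an HRG $\mathcal U$ over the relevant colors, a nonterminal $U$ of arity $s\ge1$, and a tuple $c$ of length $s$. Let $T$ be the set of complete derivation trees from $U$. Write $K_t$ for the HG derived by $t\in T$, and put $M(t,t')=M_c(K_t,K_{t'})$.

Let $Z$ be a rooted tree with more than one vertex in which every inner vertex has two children, and let $\lambda\colon Z\to T$. The LTS $G(Z,\lambda)$ has three kinds of parts. All auxiliary colors are fresh, and all auxiliary edges carry one fixed action.

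- The *skeleton* is a copy of $Z$, colored $\mathsf{skel}$, with edges from parents to children.
- For each $z\in Z$, the *code* of $z$ is a copy of the tree $\lambda(z)$ with edges from parents to children. Each code node is colored by its rule and its position among its siblings. There is an edge from $z$ to the root of its code.
- For each $z\in Z$ with parent $p$, the *test* of $z$ is a disjoint copy of $K_{\lambda(p)}\oplus_cK_{\lambda(z)}$. Its node $1$, the *probe* of $z$, has the extra color $\mathsf{probe}$. There is an edge from $z$ to its probe.

No edge leaves a test. By Definition 1,

$$P\big(G(Z,\lambda),\ \text{probe of } z\big)=M(\lambda(p),\lambda(z)).\tag{1}$$

Each label is used in at most three tests, and this makes the family $\mathcal F$ of all $G(Z,\lambda)$ an HRG language. In detail, take a nonterminal $B^{d,l}$ of arity $1+d\cdot\mathrm{ar}(B)$ for each nonterminal $B$ of $\mathcal U$, each $d\in[3]$, and each sibling position $l$, where $l=0$ stands for the root. For each rule $(B,R)$, give it a rule consisting of

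- $d$ disjoint copies of $R$ without hyperedges, one on each block of $\mathrm{ar}(B)$ abstract nodes;
- a code node $w$ for this rule and $l$, with an edge to $w$ from the first abstract node;
- for the $i$-th hyperedge $e$ of $R$, labeled $C$, one hyperedge labeled $C^{d,i}$ that is attached to $w$ and to the $d$ copies of the attachment sequence of $e$.

Thus $U^{d,0}$ generates the code of an arbitrary $t\in T$ together with $d$ copies of $K_t$.

A further nonterminal $Y$ is attached to a skeleton node $z$ and the $s$ shared nodes $\bar x$ of its test. One rule rewrites $Y(z,\bar x)$ to $U^{1,0}(z,\bar x)$. Another creates children $z_1,z_2$ and tuples $\bar x_1,\bar x_2$, with their colors and auxiliary edges, and the hyperedges

$$U^{3,0}(z,\bar x,\bar x_1,\bar x_2),\qquad Y(z_1,\bar x_1),\qquad Y(z_2,\bar x_2).$$

The start rule is like the second rule, except that it creates $z$, has no $\bar x$, and uses $U^{2,0}$.

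**Theorem 2 (Characterization of recolorability).** *For a state property $P$, the following are equivalent.*

1. *$P$ is recolorable.*
2. *Every HRG has a recoloring that is a refinement.*
3. *$P$ has finite index at every finite width.*
4. *For every $k$, some CMSO formula defines $P$ on the LTSs of treewidth at most $k$.*

*Proof.* Lemmas 2 and 3 give $4\Leftrightarrow3\Rightarrow2$, and $2\Rightarrow1$ is trivial. Suppose that 1 holds and 3 fails. By (W2), there are $\mathcal U$, $U$ and $c$ for which the matrix $M$ above has infinitely many distinct rows. Well-order $T$ so that trees with fewer vertices come first.

Let $\mathcal G'$ be a recoloring of the grammar for $\mathcal F$, with arities at most $r$, where $r\ge1$. Take $n_0$ from Lemma 4 for $\mathcal G'$ and $m=2^{r+3}$. There are finitely many derivation trees of each size. So Lemma 5 gives a separator tree $(Z,\lambda)$ of height $r$ whose root label has at least $n_0$ vertices.

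Let $H=G(Z,\lambda)^P$. Make each skeleton node and each probe a singleton cell, make each code a cell, and put the remaining nodes into one cell. This gives at most $m$ cells. Apply Lemma 4 with the code of the root as $C_0$, and obtain $D$ and $H'$. Since $H'\in\mathcal L(\mathcal G')$, we have $H'=G(Z',\lambda')^P$ for some $Z'$ and $\lambda'$.

*The skeleton and the probes are unchanged.* By item 1 of Lemma 4, all skeleton nodes and probes survive. By item 2, the skeleton edges of $H'$ are edges of $Z$. They form a tree on the same vertices, so $Z'=Z$. Item 2 also shows that each vertex keeps its probe. The probes keep their colors, so (1) gives

$$M(\lambda'(p),\lambda'(z))=M(\lambda(p),\lambda(z))\quad\text{whenever } p \text{ is the parent of } z.\tag{2}$$

*Each code shrinks or is unchanged.* By item 2, the new code of $z$ lies inside the old code of $z$. Every surviving code node belongs to some new code. Hence the new code of $z$ consists exactly of the surviving nodes of the old one. Call $z$ *affected* if its old code meets $D$. If $z$ is affected, then $\lambda'(z)$ has fewer vertices than $\lambda(z)$. Otherwise, item 3 makes the new code a spanning tree of the old code. The old code is itself a tree, so $\lambda'(z)=\lambda(z)$.

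*Few vertices are affected.* The old code of an affected vertex is connected and meets $D$. It is not contained in $D$, because the new code is nonempty. By item 4, at most $r$ vertices are affected.

The root is affected. Descend from it through affected children as long as possible. This stops at depth less than $r$, at an affected inner vertex $p$ with unaffected children $z_1,z_2$. By (2),

$$M(\lambda'(p),\lambda(z_1))=M(\lambda(p),\lambda(z_1))\ne M(\lambda(p),\lambda(z_2))=M(\lambda'(p),\lambda(z_2)).$$

So $\lambda'(p)$ separates $\lambda(z_1)$ from $\lambda(z_2)$, and it precedes $\lambda(p)=\mathrm{sep}(\lambda(z_1),\lambda(z_2))$. This is a contradiction. ∎

## 5 Bounded Recoloring and the $\mu$-Calculus

The formula in Theorem 2 may depend on $k$. A bound on the number of nonterminals gives one condition for all widths at once.

**Theorem 3.** *A state property is boundedly recolorable iff it is recognizable.*

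*Proof.* One direction is Lemma 2. For the other, let $M_c$ have infinitely many distinct rows, where $c$ has length $s$.

We first extract a fooling set. Let $X_1$ be an infinite set of HGs over the relevant colors with pairwise distinct rows. Given $X_i$, choose $K'_i$ such that $M_c(K'_i,\cdot)$ is not constant on $X_i$. Let $X_{i+1}\subseteq X_i$ be an infinite set on which it is constant, and let $K_i\in X_i$ give the other bit. After passing to a subsequence, there is a bit $b$ with

$$M_c(K'_i,K_i)=b\qquad\text{and}\qquad M_c(K'_i,K_j)\ne b\quad\text{for } i<j.\tag{3}$$

Fix $n$. For a sequence $i_1,\dots,i_m\in[n]$ with $m\ge2$, form the disjoint union of

- one isolated *marker* with the fresh color $i_t$, for each $t\le m$;
- the tests $K'_{i_t}\oplus_cK_{i_{t+1}}$ and $K_{i_t}\oplus_cK'_{i_{t+1}}$, with node $1$ colored $\mathsf{probe}$, for each $t<m$.

This family has an HRG with a start symbol and one further nonterminal, of arity $2s$. A rule for index $i$ creates a marker, completes the two pending tests with $K_i$ and $K'_i$, and opens two new tests with $K'_i$ and $K_i$. Start rules omit the completion, and final rules omit the opening. By (3), all probes have $P$-value $b$ iff the sequence is constant.

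Let $\mathcal G'$ be a recoloring, and choose $m\ge 2$ larger than the number of nodes in any of its rules. For each $i\in[n]$, take a derivation tree for the constant sequence $i,\dots,i$ of length $m$. Consider the lowest vertex whose subtree creates all markers. It has a child $x_i$ whose subtree creates some markers but not all.

Suppose that $x_i$ and $x_j$ have the same nonterminal for some $i\ne j$. Replace the subtree at $x_i$ by the subtree at $x_j$. The resulting member of $\mathcal L(\mathcal G')$ has markers of both colors $i$ and $j$, yet all its probes are colored according to $b$. This is impossible. Hence $\mathcal G'$ has at least $n$ nonterminals. Since $n$ was arbitrary, $P$ is not boundedly recolorable. ∎

Colcombet, Doumane and Kuperberg [2] proved that bisimulation-invariant MSO equals the $\mu$-calculus on finite systems, by way of algebras of regular trees. We need the following variant for Courcelle's notion of recognizability. Appendix A.5 gives a full proof, adapted from their approach.

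**Lemma 6.** *Every recognizable bisimulation-invariant state property is definable in the modal $\mu$-calculus on all finite LTSs.*

**Theorem 4.** *A bisimulation-invariant state property is boundedly recolorable iff it is definable in the modal $\mu$-calculus on finite LTSs.*

*Proof.* Combine Theorem 3 with Lemma 6 in one direction and with Lemma 3 in the other. ∎

**Proposition 1.** *There are bisimulation-invariant recolorable state properties that are not definable in the $\mu$-calculus on finite LTSs.*

*Proof.* Let $Q_n$ be the uncolored LTS over one action with nodes $1,\dots,n,1',\dots,n'$. Its edges are $i\to j$ and $i\to i'$ for all $i,j\in[n]$, and $(i+1)'\to i'$ for $i<n$. The unprimed nodes are pairwise non-bisimilar, and so are the pointed systems $(Q_n,1)$ for different $n$. For a set $I$ of positive integers, let $P_I$ say that the state, with all colors ignored, is bisimilar to $(Q_n,1)$ for some $n\in I$.

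Suppose that $(H,v)$ is bisimilar to $(Q_n,1)$ and that $H$ has treewidth at most $k$. Let $W$ be the set of nodes of $H$ bisimilar to unprimed nodes. Each has at least $n-1$ other successors in $W$, so $W$ spans at least $(n-1)|W|/2$ undirected edges. It spans at most $k|W|$, so $n\le2k+1$.

On treewidth at most $k$, the property $P_I$ is thus a finite union of bisimulation classes. Each is MSO-definable by guessing a bisimulation with $Q_n$. By Theorem 2, all the uncountably many $P_I$ are recolorable. There are only countably many formulas. ∎

## 6 Consequences for Logics

Say that $P$ *filters* if the following holds for every color $\iota$ and every HRG whose members have exactly one $\iota$-node: the members whose $\iota$-node satisfies $P$ form an HRG language.

**Corollary 1 (Converse of the filtering theorem).** *Let $\mathfrak L$ be a set of state properties that contains all tests for a single color and is closed under Boolean connectives and $\forall X$. Then all members of $\mathfrak L$ filter iff each of them is CMSO-definable on every class of bounded treewidth.*

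*Proof.* By Theorem 2, it suffices to compare filtering with recolorability. If $P$ is recolorable, recolor and then discard the rules that create an $\iota$-node without the new color. So $P$ filters.

Conversely, let $P\in\mathfrak L$, let $\mathcal G$ be an HRG, and let $p,\iota$ be fresh colors. Let every rule add $p$ to an arbitrary subset of its concrete nodes. Add one $\iota$-node with an edge to every other node, by passing it to all hyperedges as an extra attached node. This does not change $P$ at the old nodes. Filter by $\forall X(p\leftrightarrow P)$. Finally delete the $\iota$-node: record in each nonterminal the positions at which it is attached, and drop these positions, the node and its edges. The result is a recoloring of $\mathcal G$. ∎

**Corollary 2.** *If an algorithm computes recolorings for a state property $P$, then a CMSO formula defining $P$ on treewidth at most $k$ is computable from $k$.*

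*Proof.* Recolor the grammar from (W2) with $s=0$. Enumerate the formulas $\varphi(x)$ over the relevant colors. For each, decide by Theorem 1 whether it agrees with the new color in all members. By (W1) and Theorem 2, the search succeeds. ∎

Read an LTS as a Markov chain in which the outgoing edges of a node are equally likely and nodes without outgoing edges are absorbing.

**Corollary 3.** *For $\theta\in[0,1]$, the property "a blue node is reached with probability at least $\theta$" is recolorable iff $\theta\in\{0,1\}$.*

*Proof.* For $\theta\in\{0,1\}$ the property is MSO-definable on finite chains. Let $0<\theta<1$. For a dyadic rational $p\in(0,1)$, let $K_p$ have one abstract node, with one edge to the root of a complete binary tree in which a fraction $p$ of the leaves is blue. These HGs have width $1$. For $c=(\emptyset)$, we have $M_c(K_p,K_q)=1$ iff $p+q\ge2\theta$.

Let $q<q'$ be dyadic rationals strictly between $\max(0,2\theta-1)$ and $\min(1,2\theta)$. Any dyadic $p$ strictly between $2\theta-q'$ and $2\theta-q$ distinguishes the rows of $K_q$ and $K_{q'}$. So the index at width $1$ is infinite, and Theorem 2 applies. ∎

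Thus, for every threshold strictly between $0$ and $1$, there is a family whose recolored version has no grammar. A quantitative extension of [17] must restrict the families or produce something other than an exact recoloring.

## 7 Related Work

*Filtering graph grammars.* The recoloring problem is due to Pettinau and Matheja [17], who solve it for $\omega$-regular properties, CTL\* and qualitative PCTL. Lemma 2 follows their two-sided annotation of nonterminals. That CMSO-definability suffices also follows from Courcelle's filtering theorem [3], [4, Theorem 3.88]. Habel, Kreowski and Vogler [11] study properties that are compatible with derivations, and Habel, Kreowski and Lautemann [10] relate them to finite-index conditions. Those notions require the property to be evaluated along the given derivation. Theorem 2 derives such an evaluation from the mere existence of some recolored grammar. We know of no earlier result in this direction.

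Bojańczyk and Pilipczuk [1] prove the step from recognizability to CMSO. Iosif and Zuleger [12] characterize the graph languages that are both context-free and CMSO-definable. Their conditions concern one language, whereas ours is closure of all HRG languages under an operation.

*Regularity from pumping and closure.* Lemma 4 refines the pumping lemma for HRGs [5]. Jaffe [13] and Ehrenfeucht, Parikh and Rozenberg [6] characterize regular word languages by pumping conditions that are uniform over all contexts. A grammar supplies no such uniformity, and separator trees take its place. Zetzsche, Kuske and Lohrey [18] also draw consequences from an arbitrary nonregular language, using Boolean operations and rational transductions. Connection matrices of logically defined graph properties appear in [8], and fooling sets are a standard tool for automata [7].

*The $\mu$-calculus.* Janin and Walukiewicz [15] identify the $\mu$-calculus with bisimulation-invariant MSO on arbitrary systems, and [2] does so on finite systems. The ideas behind Lemma 6 come from [2], namely passing to nondeterministic systems, reducing the number of exits, and choosing extremal contexts. The new ingredient in Theorem 4 is Theorem 3.

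*Conclusion.* For properties of the reachable part of a system, recoloring extends exactly as far as CMSO on each class of bounded treewidth. Bounded recoloring of bisimulation-invariant properties extends exactly as far as the $\mu$-calculus. We leave two questions open. Does every recolorable bisimulation-invariant property agree with a $\mu$-calculus formula on each class of bounded treewidth? Is a single state property that filters recolorable, without the closure assumptions of Corollary 1?

## A Proofs

### A.1 Proof of Lemma 1

Erase all irrelevant colors. For $\rho\colon[r]\to[s]$, let $K^\rho$ be the HG with $s$ abstract nodes obtained by renaming each abstract node $i$ of $K$ to $\rho(i)$. It has the same width as $K$.

Given $J$ and $v\in V_J$, list $v$ first and then the other distinct attached nodes. This gives $s\le r+1$ nodes, their colors $c$, and a function $\rho$ that records the attachment sequence. Let $J^\circ$ be $J$ with these nodes made abstract and the hyperedge removed. It has width at most $k$, and

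$$P(J[K],v)=M_c(J^\circ,K^\rho).$$

So the class of $K$ is determined by the rows of $K^\rho$ in $M_c$, for finitely many pairs $(\rho,c)$.

For the second equivalence, number the distinct attached nodes of $J$ as $2,\dots,s$, with colors $c'$ and attachment function $\rho$. Form $J^\circ$ as before, with an additional isolated abstract node $1$. For $v\in V_K$, let $K^{\rho,v}$ be $K^\rho$ with $v$ taking the place of abstract node $1$. Then

$$P(J[K],v)=M_{(\gamma(v),c')}(J^\circ,K^{\rho,v}).$$

So the class of $J$ is determined by $\rho$, $c'$ and the rows of $J^\circ$ in finitely many matrices. ∎

### A.2 Proof of Lemma 2

Define equivalences on $\mathcal L_A(\mathcal G)$ and $\mathcal C_A(\mathcal G)$ as in Lemma 1, but let $J$ and $K$ range over these two sets only. This can only merge classes. By (W1) and Lemma 1, there are finitely many classes. If $P$ is recognizable, Lemma 1 with $k=\infty$ bounds their number in terms of the arity of $A$ alone. We write $[\cdot]$ for classes.

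Take a rule $(A,R)$, a context $J\in\mathcal C_A(\mathcal G)$, and an HG $K_e\in\mathcal L_{B_e}(\mathcal G)$ for each hyperedge $e$ of $R$, where $B_e$ is the label of $e$. Let $J_e\in\mathcal C_{B_e}(\mathcal G)$ be the context obtained by filling all hyperedges of $J[R]$ except $e$. Create a copy of the rule in which

- the left-hand side is $(A,[R[\bar K]],[J])$;
- each hyperedge $e$ is labeled $(B_e,[K_e],[J_e])$;
- a node $v\in V_R$ has the new color iff $P(J[R[\bar K]],v)=1$.

Only finitely many different rules arise. The start symbols are the triples whose first entry is a start symbol $A$ and whose last entry is the class of the context consisting of the single hyperedge $A$.

Replacing one $K_e$ by an equivalent HG preserves $P$ at all nodes outside $K_e$. Replacing $J$ by an equivalent context preserves $P$ at all nodes outside $J$. Applying these replacements one at a time shows that $[R[\bar K]]$ depends only on the classes $[K_e]$. It also shows that each $[J_e]$ and the new colors depend only on $[J]$ and the classes of the $K_f$.

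Consider a complete derivation tree of the new grammar, and the tree of $\mathcal G$ that underlies it. By induction from the leaves, the first annotation at each vertex is the class of the HG derived there. By induction from the root, the second is the class of its context. Hence the new colors are correct. Conversely, every derivation tree of $\mathcal G$ can be annotated with its actual classes. ∎

### A.3 Proof of Lemma 3

Let $\bullet$ be a fresh color. Suppose that $\varphi(x)$ defines $P$ on treewidth at most $k+s$. If $K,K'$ have $s$ abstract nodes and width at most $k$, then $K\oplus_cK'$ has treewidth at most $k+s$. Hence $M_c(K,K')=1$ iff this LTS, with $\bullet$ on node $1$, satisfies $\exists x(\bullet(x)\wedge\varphi(x))$. By Theorem 1, there are finitely many rows. The same argument applies with $k=\infty$.

Conversely, let $P$ have finite index at width $k$. Let $\Theta$ be the set of LTSs over the relevant colors and $\bullet$ that have treewidth at most $k$ and exactly one $\bullet$-node. It is MSO-definable by excluded minors [4], hence recognizable. Let $\Pi\subseteq\Theta$ consist of the members whose $\bullet$-node satisfies $P$. We show that $\Pi$ is recognizable.

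If $J[K]\in\Theta$, then $J$ and $K$ have width at most $k$, and $K$ has at most one $\bullet$-node. All other $K$ are therefore equivalent for $\Pi$. For the remaining $K$, the class for $\Pi$ is determined by the class for $\Theta$ together with the following data.

- If $K$ has no $\bullet$-node, take the $\approx$-class of $K$.
- If $K$ has the $\bullet$-node $v$, take $\gamma(v)$ and the $\approx$-class of $K$ with $v$ made an additional abstract node.

In both cases the $\bullet$-node then lies in the context, so Lemma 1 applies and leaves finitely many possibilities. By Theorem 1, a CMSO sentence defines $\Pi$. Replacing each atom $\bullet(y)$ by $y=x$ gives $\varphi_k(x)$. ∎

### A.4 Proof of Lemma 4

Let $N$ be the set of nonterminals, and let $b\ge1$ bound the numbers of nodes and of hyperedges in a rule. Put $q=|N|(m+1)(mr)^r$ and $n_0=(b+1)^q$.

Fix a derivation tree of $H$. For a vertex $x$, let $\mathrm{In}(x)$ be the set of nodes created in its subtree. Let $\mathrm{att}_i(x)$ be the $i$-th node attached to the hyperedge rewritten at $x$. Every node used by a rule in the subtree of $x$ is in $\mathrm{In}(x)$ or is attached at $x$.

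Put $w(x)=|\mathrm{In}(x)\cap C_0|$. Follow a path from the root to a leaf, always taking a child $x'$ of largest weight. Then $w(x)+1\le(b+1)(w(x')+1)$ at each step, and $w+1\le b+1$ at the leaf. The root has weight at least $n_0$, so more than $q$ different weights occur on the path.

The vertices of the path at which a given node is attached are consecutive. Going down the path, we can therefore give each attached node a fixed *register* in $[r]$, such that distinct nodes attached at the same vertex have distinct registers. The *signature* of $x$ consists of

- its nonterminal;
- the number of singleton cells contained in $\mathrm{In}(x)$;
- the cell and the register of each $\mathrm{att}_i(x)$.

There are at most $q$ signatures. So the path has a vertex $x$ above a vertex $y$ with the same signature and $w(x)>w(y)$. Replace the subtree at $x$ by the subtree at $y$. Let $H'$ be the derived LTS, and let $D=\mathrm{In}(x)\setminus\mathrm{In}(y)$. Item 1 is immediate.

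Every edge of $H'$ comes from an edge of $H$, where an endpoint $\mathrm{att}_i(y)$ may have been changed to $\mathrm{att}_i(x)$. These two nodes lie in the same cell, which proves item 2.

Suppose that $\mathrm{att}_i(y)\notin D$. This node is not in $\mathrm{In}(y)$, hence not in $\mathrm{In}(x)$, hence it is attached at $x$. It has the same register as $\mathrm{att}_i(x)$, so the two nodes are equal. This proves item 3.

For item 4, let an edge of $H$ join $u\in D$ and $u'\notin D$. It is created in the subtree of $x$. If it is created in the subtree of $y$, then $u$ is attached at $y$. Otherwise $u'\notin\mathrm{In}(y)$, so $u'\notin\mathrm{In}(x)$, and $u'$ is attached at $x$. Since $x$ and $y$ have the same signature, the nodes attached at either lie in at most $r$ cells. ∎

### A.5 Proof of Lemma 6

Let $P$ be recognizable and bisimulation invariant. We use relevant colors only. Let $\approx$ be the equivalence on terminal HGs from Lemma 1 with $k=\infty$. We will certify $P$ by a labeling from a finite alphabet whose correctness can be checked along paths.

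*Values.* A *prefix* is an LTS with a node $u$ and a node $z$ without outgoing edges, possibly $u=z$. To plug a pointed LTS $(N,x)$ into it, take the disjoint union and let $x$ replace $z$. Two pointed LTSs have the same *value* if, for every prefix, they give the same bit of $P$ at $u$. The value of $(N,x)$ is determined by $\gamma(x)$ and the $\approx$-class of $N$ with $x$ made abstract. So there are finitely many values. The following facts are immediate.

- **(V1)** Bisimilar pointed LTSs have the same value, and the value determines $P$.
- **(V2)** If $K\approx K'$, then each $v\in V_J$ has the same value in $J[K]$ and in $J[K']$.
- **(V3)** Plugging systems of equal value into a prefix gives equal values at $u$.

*Schemes.* A *scheme* is a finite set of colored nodes, each with a set of *slots*. A slot is a nonempty set of *options* $(a,w)$, where $a$ is an action and $w$ is a node. This is a form of disjunctive modal transition system [16]. We view an LTS as a scheme with one singleton slot per edge.

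A *map* $h\colon S\to S'$ is a color-preserving function on nodes such that, for every $u$, it sends the options of $u$ to options of $h(u)$, and every slot of $h(u)$ contains the image of a slot of $u$. It is *exact* if the images of the slots of $u$ are precisely the slots of $h(u)$. Maps compose.

An *instance* of $(S,u)$ is a pointed LTS $(N,x)$ with a map to $S$ that sends $x$ to $u$. We say that a node of $N$ lies *over* its image. Let $Y(S,u)$ be the set of values of instances. It is nonempty, since we may turn all options into edges. If $S$ is an LTS, then maps from LTSs into $S$ are bisimulations, so $Y(S,u)$ contains only the value of $(S,u)$.

**Claim 1.** *(a) A map $h\colon S\to S'$ gives $Y(S,u)\subseteq Y(S',h(u))$, with equality if $h$ is exact. (b) If $S$ and $S'$ differ only in the slots of $v$, and $Y(S,v)=Y(S',v)$, then $Y(S,u)=Y(S',u)$ for all $u$.*

*Proof.* (a) The inclusion follows by composition. Let $h$ be exact, and let $\pi\colon N\to S'$ be a map from an LTS. Form an LTS on the pairs $(x,u)$ with $\pi(x)=h(u)$. It has an $a$-edge from $(x,u)$ to $(y,w)$ if $N$ has an $a$-edge from $x$ to $y$ and $(a,w)$ is an option of $u$. By exactness, the first projection is a bisimulation and the second is a map to $S$. Now apply (V1).

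(b) Take an instance $(N,x)$ of $(S,u)$ with $u\ne v$. Keep the nodes that are not over $v$, and replace each node $y$ over $v$ by a disjoint copy of $(N,y)$. The result is bisimilar to $(N,x)$. Exchange these copies, one at a time, for instances of $(S',v)$ of the same value. We obtain an instance of $(S',u)$, and (V3) preserves its value. The other inclusion is symmetric. ∎

*Branches.* A *branch* is a scheme with an uncolored *exit* node that has no slots, together with an *entry* option. We discard non-exit nodes that are unreachable from the entry. An action $a$ counts as the branch with entry $(a,\text{exit})$.

From now on, schemes may have options $(\beta,w)$ where $\beta$ is a branch. Such a scheme stands for its *flattening*. This has a copy of $\beta$ for each such pair, with the exit identified with $w$, and uses the entry of the copy in place of the option. Maps and exact maps induce maps and exact maps of flattenings, and unreachable copies do not affect $Y$. So Claim 1 remains valid.

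A *piece* for $\beta$ is a terminal HG whose abstract nodes are one *source* and some *exits*. The source has no incoming edge and exactly one outgoing edge. The other nodes have a map to $\beta$ that sends precisely the exits to the exit and sends the edge of the source to the entry.

Let $m$ be one more than the number of $\approx$-classes of HGs with two abstract nodes. Call two branches *equivalent* if their pieces with $m$ exits realize the same $\approx$-classes. There are finitely many classes of branches. Fix a set $\Lambda$ of representatives.

**Claim 2.** *Replacing all branches in the options of $S$ by their representatives changes no set $Y(S,u)$.*

*Proof.* Call an LTS *assembled* from $S$ if it consists of *main* nodes and pieces, as follows.

- Each main node lies over a node of $S$ and has its colors.
- Each piece has its source at a main node, say over $u$, and belongs to an option $(\beta,w)$ of $u$. It is a piece for $\beta$, and its exits are attached to main nodes over $w$.
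- At each main node, every slot contains the option of some piece starting there.

Assembled LTSs are instances. Conversely, every instance is bisimilar to an assembled one. To see this, take the nodes over nodes of $S$ as main nodes. Give each edge leaving a main node a private copy of what it reaches before the next main nodes. By adding an unreachable part, we may assume that some main node lies over every node of $S$.

We show that one piece $K$ for $\beta$ can be exchanged for a piece for any equivalent $\beta'$, without changing the values of main nodes. Let $K$ have source $y$ and exits attached to distinct nodes $z_1,\dots,z_l$ over $w$. Let $N^-$ consist of the main nodes and all other pieces. For $z_j\ne y$, let $D_j$ be a copy of $N^-$ without the edges leaving $y$, with $z_j$ and $y$ as its two abstract nodes.

Attach exit $j$ of $K$ to a fresh node $z'_j$ with the colors of $w$, and attach $D_j$ to $(z'_j,y)$. Since $K$ is entered only through $y$, this gives a bisimilar LTS. If $D_j\approx D_{j'}$, then by (V2) we may replace $D_j$ by $D_{j'}$. The result is bisimilar to the original LTS with exit $j$ attached to $z_{j'}$.

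Repeating this, we merge exits until at most $m$ remain, allowing one for $y$ itself. Pad with isolated exits attached to main nodes over $w$. By (V2), we may now replace the piece by an $\approx$-equivalent piece for $\beta'$.

Exchanging all pieces in turn proves one inclusion. For the other, first duplicate each piece once for every option of $S$ that its option represents. This preserves bisimilarity. Then exchange the duplicates. ∎

*Eliminating all nodes but one.* Let $o$ be an option at a node $v$ of $S$. Turn $v$ into the exit of the flattening, and take $o$ as the entry. Let $\mathrm{ret}(o)\in\Lambda$ represent this branch. It does not depend on the slots of $v$, and $\mathrm{ret}(\beta,v)=\beta$ for $\beta\in\Lambda$.

Let $\gamma$ be a color set and $\mathcal B$ a set of nonempty subsets of $\Lambda$. Consider the scheme with one node $v$, colored $\gamma$, and slots $B\times\{v\}$ for $B\in\mathcal B$. Write $Y(\gamma,\mathcal B)$ for its set of values. For every scheme $S$ and node $v$,

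$$Y(S,v)=Y\big(\gamma(v),\ \{\mathrm{ret}(\sigma)\mid\sigma\text{ a slot of }v\}\big).\tag{4}$$

Indeed, before passing to representatives, the flattening of the one-node scheme has an exact map to the flattening of $S$. So (4) follows from Claims 1(a) and 2.

*Certificates.* A *profile* is a pair $p=(\gamma,\mathcal B)$ such that $Y(\gamma,\mathcal B)$ is a singleton $\{\mathrm{val}(p)\}$, and ceases to be a singleton when any member of $\mathcal B$ is replaced by a proper superset in $\Lambda$. A node *carries* $p$ if it has the colors and slots of the one-node scheme above.

A *letter* is a triple $(p,B,a)$, where $p=(\gamma,\mathcal B)$ is a profile, $B\in\mathcal B$, and $a$ is an action. Let $\Gamma$ be the finite set of letters. A node $v$ *points to $w$ by* $(p,B,a)$ if it carries $p$, except that $(a,w)$ is added to the slot $B\times\{v\}$.

- A letter $g$ with profile $p$ is *compatible* with a profile $p'$ if $Y(S,v)=\{\mathrm{val}(p)\}$ in the two-node scheme $S$ where $v$ points to $w$ by $g$ and $w$ carries $p'$.
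- For a word $g_1\cdots g_n\in\Gamma^+$, its *ring* has nodes $1,\dots,n$, and each node $i$ points to its cyclic successor by $g_i$. The word is *good* if the set of values at node $1$ is $\{\mathrm{val}(p_1)\}$, where $p_1$ is the profile of $g_1$.

A *labeling* of an LTS $H$ gives each node $v$ a profile $p_v=(\gamma(v),\mathcal B_v)$ and a surjection $e\mapsto B_e$ from the outgoing edges of $v$ onto $\mathcal B_v$. An edge $e=(v,a,w)$ then has the letter $(p_v,B_e,a)$. The labeling is a *certificate* if the letter of each edge is compatible with the profile of its target, and the word of every nonempty closed walk is good.

**Claim 3.** *Every LTS $H$ has a certificate in which $\mathrm{val}(p_v)$ is the value of $(H,v)$ for all $v$.*

*Proof.* Start with the scheme $H$ and process its nodes one at a time. Each $Y(S,u)$ will remain the singleton of the value of $(H,u)$.

To process $v$, choose a maximal family of sets $B_e\subseteq\Lambda$, one for each outgoing edge $e$, such that $\mathrm{ret}(e)\in B_e$ and $\mathcal B_v=\{B_e\}_e$ satisfies $Y(\gamma(v),\mathcal B_v)=Y(S,v)$. The singletons $\{\mathrm{ret}(e)\}$ qualify by (4), so such a family exists. By maximality, $p_v=(\gamma(v),\mathcal B_v)$ is a profile. Replace the slots of $v$ by the sets

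$$(B\times\{v\})\ \cup\ \{(a,w)\mid e=(v,a,w),\ B_e=B\},\qquad B\in\mathcal B_v.$$

By (4), $Y(S,v)$ is unchanged. By Claim 1(b), so are all other sets $Y(S,u)$.

The two-node scheme of any edge and the ring of any closed walk have evident maps to the final scheme. By Claim 1(a), the labeling is a certificate. ∎

**Claim 4.** *In every certificate of $H$, $\mathrm{val}(p_v)$ is the value of $(H,v)$ for all $v$.*

*Proof.* For $W\subseteq V_H$, consider the schemes of the following form. Nodes in $W$, and nodes without outgoing edges, are as in $H$. Every other node selects one outgoing edge and points to its target by its letter. We prove by induction on $|W|$ that all these schemes satisfy $Y(S,u)=\{\mathrm{val}(p_u)\}$ for all $u$. The case $W=V_H$ is the claim.

Let $W=\emptyset$. The selected edges lead from every node to a cycle or to a node without outgoing edges. On cycles the equation follows from goodness, and at nodes without outgoing edges it holds by definition. Let $v$ lie on no such cycle, and suppose that the equation holds at its selected successor $w$. By Claim 1(b), we may let $w$ carry $p_w$. Compatibility then gives the equation at $v$.

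For the induction step, let $S$ be a scheme for $W\cup\{v\}$, where $v\notin W$. We may assume that $v$ has outgoing edges. For each such edge $e$, let $S_e$ be $S$ with $v$ selecting $e$. By induction, $Y(S_e,v)=\{\mathrm{val}(p_v)\}$. By (4), this is the set of values obtained from $p_v$ on replacing $B_e$ by $B_e\cup\{\mathrm{ret}(e)\}$. Since $p_v$ is a profile, $\mathrm{ret}(e)\in B_e$.

As $e\mapsto B_e$ is onto, the one-node scheme with the singletons $\{\mathrm{ret}(e)\}$ has a map to the one-node scheme of $p_v$. By (4) and Claim 1(a), $Y(S,v)=\{\mathrm{val}(p_v)\}$. Claim 1(b), applied to $S$ and any $S_e$, gives the equation at all other nodes. ∎

**Claim 5.** *There is an $\omega$-regular language $\Omega\subseteq\Gamma^\omega$, closed under suffixes, such that in every labeling all closed walks have good words iff all infinite paths have words in $\Omega$.*

*Proof.* For $z\in\Gamma^+$, let $\beta_z$ be the branch obtained from the flattened ring of $z$ by making node $1$ the exit and its added option the entry. In the ring of a word $yz$, the part after the first node of $z$ is a copy of $\beta_z$. By Claim 2, goodness of $yz$ depends only on $y$, the first letter of $z$, and the representative of $\beta_z$. By the Myhill–Nerode theorem applied to suffixes, the good words form a regular language. Moreover, the ring of $z^j$ has an exact map to the ring of $z$. So $z^j$ is good iff $z$ is.

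Let $\eta$ be a morphism from $\Gamma^+$ onto a finite semigroup that recognizes the good words. Let $\Omega$ be the complement of the union of the sets $\Gamma^*(\eta^{-1}(f))^\omega$, where $f$ ranges over the idempotents whose words are not good.

Suppose that a closed walk has a word $z$ that is not good. Some power of $z$ has idempotent image and is not good, so $z^\omega\notin\Omega$. Conversely, suppose that the word of an infinite path lies in one of the sets $\Gamma^*(\eta^{-1}(f))^\omega$. Two of the cut points are at the same node. The closed walk between them has image $f$, so its word is not good. ∎

*The game.* Eve and Adam play on pairs $(v,p)$, where $v\in V_H$ and $p=(\gamma(v),\mathcal B)$ is a profile. Eve chooses a set of triples $(e,B,p')$ such that

- $e=(v,a,w)$ is an edge, $B\in\mathcal B$, and $p'$ is a profile with the colors of $w$;
- the letter $(p,B,a)$ is compatible with $p'$;
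- every outgoing edge of $v$ and every $B\in\mathcal B$ occurs in some triple.

Adam picks one triple. Its letter is emitted, and play continues at $(w,p')$. A player who cannot move loses. Eve wins an infinite play iff its word is in $\Omega$.

Take the product with a deterministic parity automaton for $\Omega$. The result is the acceptance game of a modal parity automaton that does not depend on $H$. Its transitions test the colors and choose a set of triples $(a,B,p')$. They require a suitable $a$-successor for each triple, and a suitable triple for each $a$-successor. Every such automaton is equivalent to a $\mu$-calculus formula [14,9]. It remains to show that $P(H,v)=1$ iff Eve wins from $(v,p)$ for some profile $p$ whose value satisfies $P$.

If $P(H,v)=1$, Eve follows the certificate from Claim 3. She wins by Claim 5.

Conversely, suppose that she wins from such a position $(v,p)$. She has a positional winning strategy in the product game [9]. Take the positions reachable under this strategy, each extended by the last set $B$ played. They form a finite LTS that is bisimilar to $(H,v)$ at its initial node, because every outgoing edge occurs in her moves. The profiles and the sets $B$ form a labeling of this LTS, which is a certificate by Claim 5. By Claim 4 and (V1), the value of $(H,v)$ is $\mathrm{val}(p)$. Hence $P(H,v)=1$. ∎
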